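# Co-Design with Differentiable Simulators in an Optimal Number of Simulator Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-design chooses a system by how well it performs under the policy trained for it. Anand et al. (2026) proved that a gradient method for this problem approaches stationarity of a truncated objective, up to a bias floor. Even without that floor, their bound needs order $\epsilon^{-4}$ updates to reach gradient norm $\epsilon$. Variance-reduced bilevel methods need about $\epsilon^{-3}$ samples, which is optimal when the noise is a black box. We show that a differentiable simulator permits a better rate, and we determine it. Suppose that the state and the noise of one step have total dimension $d$, and that the simulator has $r+2$ bounded derivatives. Up to logarithms, an $\epsilon$-stationary design of the infinite-horizon objective then requires exactly $\epsilon^{-a}$ simulator calls, where

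$$a=\max\Big\{2,\;3-\frac{4r-2}{d+2r}\Big\}<3 .$$

The bound has no floor and does not depend on the number of design or policy parameters. It allows design constraints and, under additive Gaussian noise, chaotic dynamics.

## 1 Introduction

In co-design, an outer level selects a design $\theta$ and an inner level trains a policy $\phi^\star(\theta)$ for it. Anand et al. (2026) differentiate both levels through a simulator. Their Theorem 1 bounds the average squared design gradient after $N$ steps of size $\alpha$ by

$$O\big(1/(\alpha N)\big)+O(\alpha)+O\big(\bar e^2+\Lambda^2\delta_\kappa^2+\delta_H^2\big).$$

The last term collects the errors of the policy, the linear solve and the critic, and it does not decay with $N$. The theorem concerns an $H$-step surrogate and an unprojected update. It also assumes that the inner solver contracts, that the estimator has no finite-sample bias, and that the iterates stay near the inner solution.

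That analysis, like general bilevel theory, treats a rollout as an opaque random sample. A reparameterized simulator offers more, because it can be evaluated and differentiated at any chosen state and noise value. We use this freedom to build a critic that removes most of the variance of the co-design gradient and adds no bias.

This paper makes four contributions: (i) we prove convergence for the infinite-horizon objective, with projection and without the floor or the three assumptions above; (ii) we obtain the rate $\tilde O(\epsilon^{-a})$, which is $\tilde O(\epsilon^{-3+2/(d+2)})$ with three derivatives and $\tilde O(\epsilon^{-2})$ once $r\ge d/2+1$; (iii) we prove a matching lower bound for all randomized algorithms; and (iv) we show that the optimal exponent returns to $3$ without smoothness in the noise. The hypotheses added to obtain the faster rate are therefore doing necessary work.

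## 2 Related Work

With a strongly concave inner problem, stochastic bilevel methods need $O(\epsilon^{-4})$ samples (Chen et al., 2023). If individual samples are smooth, variance reduction gives $\tilde O(\epsilon^{-3})$ (Khanduri et al., 2021; Yang et al., 2021; Chu et al., 2024). Both rates match black-box lower bounds (Arjevani et al., 2023). For bilevel reinforcement learning with local curvature, Gaur et al. (2026) keep the iterates localized and obtain $\tilde O(\epsilon^{-4})$ in our normalization. We know of no earlier bound below $\epsilon^{-3}$ for stochastic co-design.

The closest use of smoothness in the random input is by Jadbabaie et al. (2020), who interpolate gradients over low-dimensional data in strongly convex minimization. Direct interpolation is ineffective for rollouts, since their noise dimension grows with the horizon. Combining a deterministic approximation with a Monte Carlo correction is classical for integrals (Bakhvalov, 1959) and integral equations (Heinrich & Mathé, 1993; Heinrich, 1998). Our correction has the form of an approximating martingale (Henderson & Glynn, 2002), or doubly robust estimator (Jiang & Li, 2016). We apply it to a Bellman equation for derivatives, extending the critic-sensitivity equation of Anand et al. (2026).

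We also use an auxiliary variable for the linear solve (Dagréou et al., 2022), nested reference points (Zhou et al., 2018), and likelihood ratios (Glynn, 1990; Papini et al., 2018). The lower bound combines gated chains (Carmon et al., 2020; Arjevani et al., 2023) with the idea of Peng et al. (2026) of spreading each hidden direction over many components. The new elements are the joint control of the critic's error and its parameter dependence, a hard instance that is smooth in the noise, and the resulting tight exponent.

## 3 Background

### 3.1 Reparameterized Simulators

Let $s\in\mathbb R^n$ be the state, and let $u\in\mathbb R^m$ collect the policy and simulator noise of one step, with $n,m\ge1$. Write $x=(s,u)$, $d=n+m$ and $z=(\phi,\theta)$. Substituting the policy into the dynamics and the two rewards gives maps $F,R^\pi,R^{\rm D}$ of $(x,z)$, and

$$s_{t+1}=F(x_t,z)+\sigma\xi_t,\qquad J^\bullet(z)=\mathbb E\sum_{t\ge0}\gamma^tR^\bullet(x_t,z),\qquad \bullet\in\{\pi,{\rm D}\}.$$

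Here $\gamma\in(0,1)$, and $\sigma\in\{0,1\}$ switches on an additional standard Gaussian disturbance $\xi_t$. Any design cost is absorbed in $R^{\rm D}$.

A *simulator call* at a chosen $(x,z)$ returns the values of $F,R^\pi,R^{\rm D}$, together with a gradient or Hessian–vector product of one scalar component.

### 3.2 The Co-design Gradient

The design objective is $\Phi(\theta)=J^{\rm D}(\phi^\star(\theta),\theta)$. With $A=\nabla^2_{\phi\phi}J^\pi$ and $B=D_\theta\nabla_\phi J^\pi$ evaluated at the inner solution, implicit differentiation gives

$$\nabla\Phi=\partial_\theta J^{\rm D}+B^\top v^\star,\qquad v^\star=-A^{-1}\nabla_\phi J^{\rm D}.$$

For $w=(\phi,\theta,v)$, define $\mathcal L(w)=J^{\rm D}(z)+\langle v,\nabla_\phi J^\pi(z)\rangle$. Then $\nabla\Phi(\theta)=\nabla_\theta\mathcal L(\phi^\star,\theta,v^\star)$. On a closed convex design set $\Theta$, we measure stationarity by

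$$\mathcal G(\theta)=\Pi_\Theta\big(\theta+\nabla\Phi(\theta)\big)-\theta .$$

## 4 Co-design with a Critic as Control Variate

### 4.1 Setting and Assumptions

We write $g\in\mathcal C^{k,l}$ if the derivatives $D_x^iD_z^jg$ with $1\le i+j\le k$ and $j\le l$ are continuous and bounded in operator norm. The same notation is used with $w$ in place of $z$. Let $\mathcal Z$ be an open convex set of parameters.

**Assumption 1 (Simulator).** There are an integer $r\ge1$ and a constant $L$ such that the following hold on $\mathbb R^d\times\mathcal Z$.

- (a) $F,R^\pi\in\mathcal C^{r+2,3}$ and $R^{\rm D}\in\mathcal C^{r+1,2}$, with derivative bounds $L$. Also $\|F\|\le\|s\|+L(1+\|u\|)$.
- (b) The variables $s_0,u_t,\xi_t$ are independent, and the $u_t$ are identically distributed. The laws are known, and $\mathbb Ee^{\|s_0\|/L},\ \mathbb Ee^{\|u_0\|/L}\le L$.
- (c) One of two regimes holds.
  - **(P)** $\sigma=0$ and $\|D_sF\|\le\lambda$, where $\lambda\ge1$ and $\gamma\lambda^{r+2}<1$.
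  - **(G)** $\sigma=1$ and $|R^\pi|,|R^{\rm D}|\le L$.

For $r=1$, the derivative bounds in (a) follow from the third-order bounds that Anand et al. give as a sufficient condition, extended to the noise variable. Regime (G) places no restriction on the expansion rate of the dynamics. By *rough noise* we mean Assumption 1 with $r=1$, but with derivatives required only in $(s,z)$, uniformly in $u$.

**Assumption 2 (Local inner stability).** There is a continuous branch $\phi^\star$ of stationary policies on $\Theta$, and there are $\mu\in(0,1]$ and $\varrho,\Delta>0$, with the following properties. Whenever $\theta\in\Theta$ and $\|\phi-\phi^\star(\theta)\|\le\varrho$, we have $(\phi,\theta)\in\mathcal Z$ and $\nabla_{\phi\phi}^2J^\pi\preceq-\mu I$. The initial point satisfies $\theta_0\in\Theta$, $\|\phi_0-\phi^\star(\theta_0)\|\le\varrho$ and $\sup_\Theta\Phi-\Phi(\theta_0)\le\Delta$.

Constants $C,c>0$ depend only on $n,m,r,L,\gamma,\lambda,\mu,\varrho,\Delta$, and $\epsilon$ is always below such a constant. We take $w$ in the convex set

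$$\mathcal W=\mathcal Z\times\{\|v\|\le1+2L_0/\mu\},$$

where $L_0$ bounds $\|\nabla_\phi J^{\rm D}\|$. The next two lemmas hold for any bound on $v$, and their case $v=0$ supplies $L_0\le C$.

### 4.2 A Bellman Equation for the Gradient

Let $\mathcal L_t$ denote $\mathcal L$ with both returns truncated after $t$ steps.

**Lemma 1 (Sensitivity recursion).** There are a Euclidean space $\mathcal H$, a constant $\beta<1$, vectors $b(x,w)\in\mathcal H$ and operators $M(x,w,\xi)$ on $\mathcal H$, all computable from $C$ calls at $(x,z)$, with the following properties. Define

$$\mathcal T(x,w)g=\mathbb E_\xi\big[M(x,w,\xi)\,g(F(x,z)+\sigma\xi)\big],$$

$$W_0=0,\qquad Q_t=b+\mathcal TW_t,\qquad W_{t+1}(s,w)=\mathbb E_uQ_t(s,u,w).\tag{1}$$

Then $\nabla\mathcal L_t(w)$ is the last block of $\mathbb EW_t(s_0,w)$, and extracting this block has norm at most $C$. The map $b$ is bounded and in $\mathcal C^{r,1}$. Moreover:

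- In (P), $M$ is independent of $\xi$ and in $\mathcal C^{r,1}$, with $\|M\|\le\beta$ and $\beta\lambda^r<1$.
- In (G), $M$ is a polynomial of degree at most two in $\xi$ with bounded $\mathcal C^{r,1}$ coefficients, and $\mathbb E_\xi\|M\|^2\le\beta^2$.

To work on a finite grid, we multiply $b$ and $M$ by a cutoff $\chi(x)\in[0,1]$. It equals one on a ball of radius $C\log^2(1/\epsilon)$, vanishes at distance one from that ball, and has derivatives up to order $r$ bounded by $C$. The stated bounds on $b$ and $M$ are preserved.

**Lemma 2 (Regularity and truncation).** With or without the cutoff, $W_t$ and $Q_t$ are bounded and in $\mathcal C^{r,1}$, uniformly in $t$. The maps $\nabla\mathcal L$ on $\mathcal W$ and $\phi^\star,v^\star,\nabla\Phi$ on $\Theta$ have a common Lipschitz constant $\ell\in[1,C]$.

Set $\bar\kappa=\ell/\mu$ and $\tau=\epsilon/(144\bar\kappa^4)$. For $H=\lceil C\log(1/\epsilon)\rceil$, the last block $\bar g(w)$ of $\mathbb EW_H(s_0,w)$, computed with the cutoff, satisfies $\|\bar g-\nabla\mathcal L\|\le\tau/2$ on $\mathcal W$.

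Both lemmas are proved in Appendix A. From now on, $b$ and $M$ include the cutoff.

### 4.3 The Interpolated Critic

Let $I_h$ be the interpolation operator of order $r$ on the grid $h\mathbb Z^d$, $h\le1$, constructed in Appendix B. Its stencil is spread out so that its norm is close to one, which keeps value iteration stable at every order. Define the critic and its residual by

$$\hat W_0=0,\qquad \hat Q_t=I_h[b+\mathcal T\hat W_t],\qquad \hat W_{t+1}=\mathbb E_u\hat Q_t,\qquad Y_t=b+\mathcal T\hat W_t-\hat Q_t.\tag{2}$$

Only nodes in the support of $\chi$ are queried. The expectations involve known laws and need no further calls. Along a rollout, with $M_j=M(x_j,w,\xi_j)$, set

$$X_h(w)=\mathbb E\hat W_H(s_0,w)+\sum_{k<H}M_0\cdots M_{k-1}\,Y_{H-1-k}(x_k,w).\tag{3}$$

**Proposition 1 (Variance of the estimator).** The last block of $X_h(w)$ has mean $\bar g(w)$ and variance at most $Ch^{2r}$. If $\|w-w'\|\le c$, one can also sample a vector with mean $\bar g(w)-\bar g(w')$ and variance at most $Ch^{2r-2}\|w-w'\|^2$. In either case, $N$ independent samples cost $\tilde O(h^{-d}+N)$ calls.

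Here variance means expected squared distance from the mean. The proof is in Appendix B.

### 4.4 Algorithm and Convergence Result

Set

$$\eta=\tau/\ell,\qquad h_*=\epsilon^{2/(d+2r)},\qquad \bar j=\lfloor\log_2(h_*/\epsilon)\rfloor,\qquad h_j=2^{-2j/(d+2r-2)}.$$

To *estimate at mesh $h$* means to take the robust mean of Appendix C, using samples from Proposition 1 in groups of size $\lceil C(\bar j+1)^2h^{-d}\rceil$.

> **Algorithm 1.** Start at $w_0=(\phi_0,\theta_0,0)$. For $k=0,\dots,K=\lceil C\epsilon^{-2}\rceil$:
>
> 1. **Gradient estimate.** If $2^{\bar j}$ divides $k$, let $\hat g_k$ estimate $\bar g(w_k)$ at mesh $h_*$. Otherwise, let $2^j$ be the largest power of two dividing $k$. Obtain $\hat g_k$ by adding to $\hat g_{k-2^j}$ an estimate of $\bar g(w_k)-\bar g(w_{k-2^j})$ at mesh $h_j$. Write $\hat g_k=(\hat g^\phi,\hat g^\theta,\hat g^v)$.
> 2. **Policy step.** If $\|\hat g^v\|>4\bar\kappa\tau$, add $\eta\hat g^v/\|\hat g^v\|$ to $\phi$.
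> 3. **Sensitivity step.** Otherwise, if $\|\hat g^\phi\|>24\bar\kappa^3\tau$, add $\eta\hat g^\phi/\|\hat g^\phi\|$ to $v$.
> 4. **Design step.** Otherwise, let $\hat{\mathcal G}=\Pi_\Theta(\theta+\hat g^\theta)-\theta$. If $\|\hat{\mathcal G}\|>3\epsilon/4$, add $\eta\hat{\mathcal G}/\|\hat{\mathcal G}\|$ to $\theta$. If not, return $(\phi,\theta)$.

**Theorem 1 (Convergence).** Let Assumptions 1 and 2 hold, let $\delta\in(0,1/2)$, and put

$$a=\max\Big\{2,\;3-\frac{4r-2}{d+2r}\Big\}.$$

Algorithm 1 makes at most $C\epsilon^{-a}\log^C(1/\epsilon)\log(1/\delta)$ simulator calls. With probability at least $1-\delta$, it returns $\theta\in\Theta$ and $\phi$ with

$$\|\mathcal G(\theta)\|\le\epsilon,\qquad\|\phi-\phi^\star(\theta)\|\le\epsilon .$$

For rough noise, a version with zero critic gives the same guarantee with $a=3$.

**Theorem 2 (Optimality).** Fix $n,m,r\ge1$, $\gamma\in(0,1)$ and either regime. There are values of the constants in Assumptions 1 and 2, and $c>0$, for which the following holds for all small $\epsilon$. Every randomized algorithm making at most $c\epsilon^{-a}$ calls has an instance on which its output satisfies $\|\mathcal G(\theta)\|>\epsilon$ with probability at least $1/2$.

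This remains true if $\Theta$ is a box and every call reveals all derivatives at the query point. For rough noise, it holds with $a=3$.

The proofs are in Appendices C and D.

**Remark 1 (Finite horizons).** For $\sigma=0$, Theorem 1 also applies to the $H$-step surrogates of Anand et al., for every $\lambda$ and with constants depending on $H$. The terminal critics must be as smooth as the corresponding rewards and be queryable in the same way. Start (1) and (2) from their common terminal value. Every recursion then has a fixed number of steps, so no contraction is needed.

**Implementation details.** In (P), each evaluation of the critic reads a bounded number of stored vectors. Once the expectations of the interpolation weights are tabulated, the arithmetic cost is $\tilde O(\dim z)$ per call, plus the projections. In (G), evaluating $\mathcal T$ also requires Gaussian integrals of piecewise polynomials.

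## 5 Discussion

In the analysis of Anand et al., an inaccurate critic shifts the gradient and creates a floor. In (3), the critic affects only the variance. It also reduces integration over a whole trajectory to repeated integration over one step, which is why the exponent involves $n+m$ and not the horizon.

The rate has a simple reading. A full gradient estimate costs about $h_*^{-d}$ calls and can be updated cheaply over a distance $h_*$. The iterates travel a distance of order $1/\epsilon$, which gives $\epsilon^{-1}h_*^{-d-1}$ calls. For smooth enough simulators, this drops below the $\epsilon^{-2}$ cost of noiseless gradient ascent.

### 5.1 Limitations

The constants and the power of the logarithm grow with $d$, and the gain over $\epsilon^{-3}$ is small when $d\gg r$. The method needs known noise laws and access to chosen states. We retain local strong concavity, which overparameterized policies may violate. Tightness refers to the class in Assumption 1, and more derivatives in $z$ might allow rates below $\epsilon^{-2}$. We report no experiments.

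## 6 Conclusion

We determined, up to logarithms, the number of simulator calls needed to find a stationary design. An interpolated sensitivity critic, corrected by rollouts, attains this number without a bias floor and improves on black-box variance reduction in every fixed state and noise dimension.

## A Derivations for the Sensitivity Recursion

### A.1 Proof of Lemma 1

Let $V_t^\pi,V_t^{\rm D}$ be the $t$-step value functions, and put

$$\Lambda_t=V_t^{\rm D}+D_\phi V_t^\pi v,\qquad F_v=D_\phi F\,v,\qquad R_v=R^{\rm D}+D_\phi R^\pi v .$$

Then $\mathcal L_t=\mathbb E\Lambda_t(s_0,w)$. Below, a prime marks a time-$t$ quantity evaluated at the next state. For finite $t$, the derivative bounds justify differentiating under the expectation.

**Regime (P).** Let $P_t=\nabla_sV_t^\pi$. The Bellman equations give

$$P_{t+1}=\mathbb E[\nabla_sR^\pi+\gamma(D_sF)^\top P'],\qquad \Lambda_{t+1}=\mathbb E[R_v+\gamma F_v^\top P'+\gamma\Lambda'].$$

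Differentiating once more,

$$\begin{aligned}
D_sP_{t+1}&=\mathbb E\big[D_s\nabla_sR^\pi+\gamma\textstyle\sum_iP_i'D_s\nabla_sF_i+\gamma(D_sF)^\top(D_sP)'D_sF\big],\\
D_wP_{t+1}&=\mathbb E\big[D_w\nabla_sR^\pi+\gamma\textstyle\sum_iP_i'D_w\nabla_sF_i+\gamma(D_sF)^\top\big((D_sP)'D_wF+(D_wP)'\big)\big],\\
D_s\Lambda_{t+1}&=\mathbb E\big[D_sR_v+\gamma P'^\top D_sF_v+\gamma\big(F_v^\top(D_sP)'+(D_s\Lambda)'\big)D_sF\big],\\
D_w\Lambda_{t+1}&=\mathbb E\big[D_wR_v+\gamma P'^\top D_wF_v+\gamma\big(F_v^\top(D_sP)'+(D_s\Lambda)'\big)D_wF\\
&\qquad\quad+\gamma F_v^\top(D_wP)'+\gamma(D_w\Lambda)'\big].
\end{aligned}$$

This is (1) for $W=(P,D_sP,D_wP,D_s\Lambda,D_w\Lambda)$. Give each block its Frobenius norm. Blocks have at most $n$ rows, so this costs a factor of at most $\sqrt n$ over operator norms.

The operator $M$ is block lower triangular. Its diagonal blocks have norm at most $\gamma\lambda^2$, and its other blocks have norm at most $C$. Choose $\beta\in(\gamma\lambda^2,\lambda^{-r})$, and weight the $i$th block by $c^i$. Each off-diagonal block is thereby multiplied by at most $c$, so $\|M\|\le\beta$ for small $c$.

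**Regime (G).** For a polynomial $p$ and bounded $g$,

$$\nabla_y\,\mathbb E[p(\xi)g(y+\xi)]=\mathbb E[(p(\xi)\xi-\nabla p(\xi))\,g(y+\xi)].\tag{4}$$

With $V=V^\pi$, this gives

$$\begin{aligned}
V_{t+1}&=\mathbb E[R^\pi+\gamma V'],\\
D_wV_{t+1}&=\mathbb E[D_wR^\pi+\gamma V'\xi^\top D_wF+\gamma(D_wV)'],\\
\Lambda_{t+1}&=\mathbb E[R_v+\gamma V'\xi^\top F_v+\gamma\Lambda'],\\
D_w\Lambda_{t+1}&=\mathbb E\big[D_wR_v+\gamma V'\big(\xi^\top D_wF_v+F_v^\top(\xi\xi^\top-I)D_wF\big)\\
&\qquad\quad+\gamma(\xi^\top F_v)(D_wV)'+\gamma\Lambda'\xi^\top D_wF+\gamma(D_w\Lambda)'\big].
\end{aligned}$$

For $W=(V,D_wV,\Lambda,D_w\Lambda)$, the operator $M$ is $\gamma I$ plus a strictly triangular part of norm at most $C(1+\|\xi\|^2)$. The same weighting gives $\mathbb E\|M\|^2\le\beta^2$ with $\beta=(1+\gamma)/2$.

In both regimes, the coefficients are polynomials in $v$ and in derivatives of order at most two of $F,R^\pi$ and order at most one of $R^{\rm D}$. Undifferentiated rewards occur only in (G), where they are bounded. Hence the coefficients are bounded and in $\mathcal C^{r,1}$, and they require $O(n^2)$ calls. ∎

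### A.2 Proof of Lemma 2

**Uniform bounds.** Since $\|\mathcal Tg\|\le\beta\|g\|_\infty$, we have $\|W_t\|_\infty\le C$ and $\|W_{t+1}-W_t\|_\infty\le C\beta^t$.

In (P), order the admissible pairs $(i,j)$ first by $i+j$ and then by $j$. The chain rule gives

$$\|D_s^iD_w^jW_{t+1}\|_\infty\le\beta\lambda^i\|D_s^iD_w^jW_t\|_\infty+C\big(1+\text{norms of earlier derivatives of }W_t\big).$$

Since $\beta\lambda^i<1$ for $i\le r$, induction on $(i,j)$ bounds these derivatives uniformly in $t$. Another application of the chain rule bounds those of $Q_t$.

In (G), use (4) whenever a derivative falls on the argument $F$. This gives $\|D_wW_{t+1}\|_\infty\le C+\beta\|D_wW_t\|_\infty$. It also bounds every admissible derivative of $Q_t$ by $C(1+\|W_t\|_\infty+\|D_wW_t\|_\infty)$.

**The limit.** Without the cutoff, the gradients $\nabla\mathcal L_t$ are uniformly bounded and Lipschitz, and they converge uniformly at rate $\beta^t$. The truncated returns converge pointwise, because rewards grow at most linearly and $\mathbb E\|s_t\|\le C(1+t)$. Taking $v=0$, and then using that $\mathcal L_t$ is affine in $v$, shows that $J^{\rm D}$ and $\nabla_\phi J^\pi$ have bounded Lipschitz derivatives. It also shows that $\|\nabla\mathcal L_t-\nabla\mathcal L\|\le C\beta^t$.

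By Assumption 2, $\phi^\star(\theta)$ is the only stationary policy in its ball. Continuity and the implicit function theorem then give $D\phi^\star=-A^{-1}B$, of norm at most $C$. Thus $\phi^\star$ is Lipschitz on the convex set $\Theta$. The formulas in Section 3.2 show the same for $v^\star$ and $\nabla\Phi$.

**The cutoff.** Unrolling (1) gives

$$\mathbb EW_H(s_0,w)=\mathbb E\sum_{k<H}M_0\cdots M_{k-1}b(x_k,w).$$

By successive conditioning, this sum has $L^2$ norm at most $C$, with or without the cutoff. Outside an event of probability $c\tau^2$, all inputs $s_0,u_k,\xi_k$ with $k<H$ have norm at most $C\log(1/\epsilon)$. The growth bound on $F$ then gives $\|x_k\|\le C\log^2(1/\epsilon)$, so the two sums agree. By Cauchy–Schwarz, their means differ by at most $\tau/4$ in the last block. Choosing $H$ with $C\beta^H\le\tau/4$ completes the proof. ∎

## B Analysis of the Interpolated Critic

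### B.1 Stable Interpolation

**Lemma 3.** There is a compactly supported, Lipschitz, piecewise polynomial function $\omega$ such that $I_hg(x)=\sum_{k\in\mathbb Z^d}\omega(x/h-k)g(hk)$ satisfies

$$\|I_hg\|_\infty\le\beta^{-1/2}\|g\|_\infty,\qquad{\rm Lip}(I_hg)\le Ch^{-1}\|g\|_\infty,$$

$$\|I_hg-g\|_\infty\le Ch^i\|D^ig\|_\infty\quad(0\le i\le r),\qquad{\rm Lip}(I_hg-g)\le Ch^{r-1}\|D^rg\|_\infty .$$

*Proof.* Let $l_0,\dots,l_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. For a positive integer $k_0$, define in one dimension

$$I_1g(y)=\sum_{k\in\mathbb Z}(1-|y-k|)_+\sum_{i<r}l_i\Big(\frac{y-k}{k_0}\Big)g(k+ik_0).$$

This operator commutes with integer shifts and reproduces polynomials of degree below $r$. Its absolute weights sum to at most $\max_{|y|\le1/k_0}\sum_i|l_i(y)|$, which tends to one as $k_0\to\infty$.

Take the $d$-fold tensor product, choose $k_0$ large, and rescale by $h$. This gives the first two bounds. For the others, subtract the Taylor polynomial of degree $i-1$ at the point considered. Within distance $Ch$, the remainder is at most $Ch^i\|D^ig\|_\infty$. For $i=r$, its derivative is at most $Ch^{r-1}\|D^rg\|_\infty$. Apply the first two bounds locally to this remainder. ∎

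### B.2 The Residual

**Lemma 4.** Uniformly in $t$, we have $\|Y_t\|_\infty\le Ch^r$, and $Y_t$ is $Ch^{r-1}$-Lipschitz in $(x,w)$.

*Proof.* Put $e_t=\hat W_t-W_t$ and $\tilde e_t=\hat Q_t-Q_t$. Then $e_0=0$ and

$$\tilde e_t=(I_hQ_t-Q_t)+I_h[\mathcal Te_t],\qquad e_{t+1}=\mathbb E_u\tilde e_t,\qquad Y_t=\mathcal Te_t-\tilde e_t .$$

For fixed $g$, Lemma 1 shows that

$$(x,w)\mapsto\mathcal T(x,w)g\ \text{ is Lipschitz with constant }\ C(\|g\|_\infty+{\rm Lip}\,g).\tag{5}$$

First, Lemmas 2 and 3 give $\|\tilde e_t\|_\infty\le Ch^r+\sqrt\beta\,\|e_t\|_\infty$. Hence $e_t$ and $\tilde e_t$ are bounded by $Ch^r$.

Second, ${\rm Lip}_x\tilde e_t\le Ch^{r-1}+Ch^{-1}\|e_t\|_\infty\le Ch^{r-1}$. The same bound follows for ${\rm Lip}_se_t$.

Third, the $(r-1)$th derivative in $x$ of $Q_t(\cdot,w)-Q_t(\cdot,w')$ is at most $C\|w-w'\|$. Lemma 3 and (5) therefore give

$${\rm Lip}_w\tilde e_t\le Ch^{r-1}+\beta^{-1/2}\big[C(\|e_t\|_\infty+{\rm Lip}_se_t)+\beta\,{\rm Lip}_we_t\big]\le Ch^{r-1}+\sqrt\beta\,{\rm Lip}_we_t .$$

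Thus both errors are $Ch^{r-1}$-Lipschitz in $w$. The claim for $Y_t$ follows from (5). ∎

### B.3 Proof of Proposition 1

Equations (1) and (2) give

$$W_{t+1}-\hat W_{t+1}=\mathbb E_u[Y_t+\mathcal T(W_t-\hat W_t)].$$

Unrolling this identity shows that $\mathbb EX_h(w)=\mathbb EW_H(s_0,w)$. The random part of (3) has $L^2$ norm at most $Ch^r\sum_k\beta^k$. Building the critic takes $\tilde O(h^{-d})$ calls, and each rollout takes $CH$. It remains to couple the estimators at $w$ and $w'$. Write $\rho=\|w-w'\|$.

**Regime (P).** Use the same $s_0$ and $u_k$ in both rollouts. The two states at time $k$ differ by at most $Lk\lambda^k\rho$. Replace the factors in the $k$th summand of (3) one at a time, and apply Lemma 4. The summands differ by at most $C(k+1)^2(\beta\lambda)^kh^{r-1}\rho$. This is summable because $\beta\lambda<1$.

**Regime (G).** Generate a single state path under $z$. In the estimator at $w'$, use

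$$M_j'=\frac{p(\xi_j')}{p(\xi_j)}M(x_j,w',\xi_j'),\qquad \xi_j'=\xi_j+F(x_j,z)-F(x_j,z'),$$

where $p$ is the standard Gaussian density. A change of variables gives $\mathbb E[M_j'g(s_{j+1})\mid x_j]=\mathcal T(x_j,w')g$, so this estimator is also unbiased.

Since $\|\xi_j'-\xi_j\|\le L\rho$, we have $\|M_j'-M_j\|\le C\rho\,e^{C\|\xi_j\|}$ for $\rho\le1$. Conditionally on the path up to $x_j$, the $L^2$ norm of $M_j'-M_j$ is thus at most $C\rho$. For $\rho\le c$, that of $M_j'$ is at most $\beta'=(1+\beta)/2$. Replacing factors one at a time, the $k$th summands differ in $L^2$ by at most $C(k+1)\beta'^kh^{r-1}\rho$. This is again summable. ∎

## C Convergence Analysis

### C.1 The Outer Iteration

**Lemma 5.** As long as all estimates satisfy $\|\hat g_k-\nabla\mathcal L(w_k)\|\le\tau$, the iterates stay in $\mathcal W$. If this holds throughout, Algorithm 1 returns within $K$ steps, and its output satisfies both inequalities of Theorem 1.

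*Proof.* Consider a point $y$ at distance $\rho$ from a target $y^\star$. Suppose that a vector $g$ and a number $\zeta\ge\tau$ satisfy

$$\langle g,y^\star-y\rangle\ge\mu\rho^2-\zeta\rho,\qquad\|g\|\le\ell\rho+\zeta.\tag{6}$$

If $\|g\|\le4\bar\kappa\zeta$, then $\ell\rho\le5\bar\kappa^2\zeta$. Otherwise $\rho>3\zeta/\mu$, which gives $\langle g/\|g\|,y^\star-y\rangle\ge\rho/(2\bar\kappa)$ and $\eta\le\rho/(3\bar\kappa)$. After a step of length $\eta$ along $g$, the squared distance is then at most $\rho^2-2\eta\rho/(3\bar\kappa)$. So the distance falls by at least $\eta/(3\bar\kappa)$.

Let $\rho_\phi=\|\phi-\phi^\star(\theta)\|$ and $\rho_v=\|v-v^\star(\theta)\|$. We show inductively that $\rho_\phi\le\varrho$ and $\rho_v\le\max\{L_0/\mu,1\}$, which implies $w\in\mathcal W$.

Since $\nabla_v\mathcal L=\nabla_\phi J^\pi$, strong concavity gives (6) for the policy, with $g=\hat g^v$ and $\zeta=\tau$. Hence either a policy step reduces $\rho_\phi$, or $\ell\rho_\phi\le5\bar\kappa^2\tau$.

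In the latter case, $\hat g^\phi$ is within $6\bar\kappa^2\tau$ of $\nabla_\phi\mathcal L(\phi^\star,\theta,v)=A(v-v^\star)$. So (6) holds for $v$ with $\zeta=6\bar\kappa^2\tau$. Either a sensitivity step reduces $\rho_v$, or $\ell\rho_v\le30\bar\kappa^4\tau$.

Step 4 is therefore reached only when

$$\|\hat g^\theta-\nabla\Phi(\theta)\|\le\tau+\ell\rho_\phi+\ell\rho_v\le36\bar\kappa^4\tau=\epsilon/4 .$$

If the algorithm returns, nonexpansiveness of the projection gives $\|\mathcal G(\theta)\|\le\epsilon$, and also $\rho_\phi\le\epsilon$.

Otherwise, the design step stays in $\Theta$ because $\eta\le\|\hat{\mathcal G}\|$. Since $\langle\hat g^\theta,\hat{\mathcal G}\rangle\ge\|\hat{\mathcal G}\|^2$, it increases $\Phi$ by at least $\eta\epsilon/2-\ell\eta^2/2\ge\eta\epsilon/4$. Each of $\rho_\phi,\rho_v$ grows by at most $\ell\eta=\tau$ and so remains below $\epsilon$. This closes the induction.

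There are at most $N_\theta=4\Delta/(\eta\epsilon)$ design steps. Accounting for the increases they cause in $\rho_\phi+\rho_v$, there are at most $3\bar\kappa[(\varrho+L_0/\mu)/\eta+2\ell N_\theta]$ other steps. The total is at most $C\epsilon^{-2}$. ∎

### C.2 Proof of Theorem 1

**Robust means.** We use the following device of Nemirovski & Yudin (1983). Given samples of variance at most $V$, form $\lceil8\log(1/\delta')\rceil$ independent averages of $N$ samples each. By the Chebyshev and Hoeffding inequalities, more than half lie within $2\sqrt{V/N}$ of the mean, with probability at least $1-\delta'$. Select the average that needs the smallest surrounding ball to contain more than half of the averages. On that event, it lies within $6\sqrt{V/N}$ of the mean. We take $\delta'=\delta/(K+1)$.

**Accuracy.** Each step has length $\eta\le\epsilon$. A difference at level $j$ therefore spans a distance of at most $2^j\epsilon\le h_*\le c$. The meshes were chosen so that

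$$h_*^{\,r+d/2}=\epsilon,\qquad 2^j\epsilon\,h_j^{\,r-1+d/2}=\epsilon .$$

Condition on the past, and suppose that the iterates so far lie in $\mathcal W$. By Proposition 1, the new robust mean has error at most $\tau/(2(\bar j+1))$, except with probability $\delta'$.

Each $\hat g_k$ is a sum of at most $\bar j+1$ robust means, whose targets telescope to $\bar g(w_k)$. Thus, outside an event of probability $\delta$, Lemmas 2 and 5 show by induction that every estimate is $\tau$-accurate. Lemma 5 then gives the guarantee.

**Cost.** Omit logarithmic factors. The full estimates cost

$$(1+K2^{-\bar j})h_*^{-d}\le C\epsilon^{-1}h_*^{-d-1}.$$

Level $j$ costs at most $K2^{-j}h_j^{-d}$. This expression is geometric in $j$, so it is bounded by its values at $2^j=1$ and at $2^j=h_*/\epsilon$, where $h_j=h_*$. These values are $K$ and $K\epsilon h_*^{-d-1}$. The total is

$$\tilde O\big(\epsilon^{-2}+\epsilon^{-1-(2d+2)/(d+2r)}\big)=\tilde O(\epsilon^{-a}).$$

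**Rough noise.** Take $\chi\equiv1$ and $\hat W_t=\hat Q_t=0$, so that $Y_t=b$. The bounds on $W_t$ in Appendix A use no derivatives in $u$, and neither do the couplings in Appendix B.3. Hence Proposition 1 holds with variances $C$ and $C\|w-w'\|^2$, and no grid is needed.

Take $\bar j=\lfloor\log_2(c/\epsilon)\rfloor$. Use groups of size $C(\bar j+1)^2\epsilon^{-2}$ for full estimates and $C(\bar j+1)^24^j$ at level $j$. The accuracy argument is unchanged, and the cost is $\tilde O(\epsilon^{-3})$. ∎

## D Proof of the Lower Bound

### D.1 A Chain of Hidden Directions

Let $q=1$ on $(-\infty,1/4]$ and $q=0$ on $[3/4,\infty)$. In between, let

$$q(y)=\Big[1+\exp\Big(\frac1{3/4-y}-\frac1{y-1/4}\Big)\Big]^{-1}.$$

This function is smooth and satisfies $-q'\ge32q(1-q)$. In particular, $|q'|\ge4q$ wherever $q\le7/8$. In any dimension, put $\psi(y)=y\,q(\|y\|^2/4)$. This map is the identity on the unit ball, has norm at most $2$, and has derivatives bounded independently of the dimension.

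Fix $h,\alpha\in(0,1]$ and an integer $N$, and let $T=\lfloor1/\alpha\rfloor$. The design consists of blocks $\theta^1,\dots,\theta^T\in\mathbb R^N$. It lies in $\Theta=[-h/\sqrt N,h/\sqrt N]^{NT}$ and starts at $0$. For hidden sign vectors $\nu^j\in\{\pm1\}^N$, define

$$\psi^j=\psi(\theta^j/h),\qquad y_j=\frac{\langle\nu^j,\psi^j\rangle}{\sqrt N},\qquad q_j=q(y_j),\qquad S_j=\sum_{k\le j}q_k^2,\qquad a_j=q(S_{j-1})-q(S_j).$$

Then $a_j\ge0$ and $\sum_ja_j\le1$. With $C_0=1+4(\|q'\|_\infty+\|q''\|_{L^1})$, set

$$U_0=C_0\sum_j(1-q_j),\qquad U=U_0+\sum_ja_jy_j .$$

**Lemma 6.** The following hold with constants independent of $N$ and $T$.

1. As a function of $\theta/h$, the sum $\sum_ja_j\langle f_j,\psi^j\rangle$ has bounded derivatives of each order, for any unit vectors $f_j$. The first derivative of $U_0$ is at most $C\sqrt T$, and its higher derivatives are bounded.
2. Let $\Phi=\alpha U$ and $\alpha\le c_0h^2$, where $c_0$ is a small absolute constant. Then $\sup\Phi-\Phi(0)\le C_0+2$. Every $\theta\in\Theta$ with $y_T\le1/4$ satisfies $\|\mathcal G(\theta)\|\ge\alpha/(12h)$.

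*Proof.* (1) By polarization, it suffices to differentiate along a unit direction $(e_1,\dots,e_T)$. The $k$th derivatives of $q_j$ and $\psi^j$ are at most $C\|e_j\|^k$, which proves the claims for $U_0$. It also follows that $q_j^2$, $q_j^2\langle f_j,\psi^j\rangle$ and their derivatives are at most $C(q_j^2+\|e_j\|^2)$. Write

$$a_j=-q_j^2\int_0^1q'(S_{j-1}+tq_j^2)\,dt .$$

If $S_{j-1}>3/4$, this vanishes near the point. The remaining indices form an initial segment on which $\sum q_j^2\le7/4$. On that segment, the integrals therefore have bounded derivatives. Summing gives the bound $C\sum(q_j^2+\|e_j\|^2)\le C$.

(2) The gap bound follows from $U(0)=0$ and $U\le C_0T+2$. Since $S_j$ is nondecreasing,

$$\sum_j|\partial a_j/\partial q_k|\le2(\|q'\|_\infty+\|q''\|_{L^1}).$$

Together with $|y_j|\le2$ and the choice of $C_0$, this gives

$$a_k+|q'(y_k)|\le\partial U/\partial y_k\le C .$$

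Let $j$ be the first index with $q_j>7/8$, which exists because $q_T=1$. If $S_{j-1}\le1/4$, then $a_j=1$, since $S_j>3/4$. Otherwise, $\sum_{k<j}q'(y_k)^2\ge16S_{j-1}>4$. In both cases,

$$\sum_{k:\,y_k<3/4}(\partial U/\partial y_k)^2\ge1.\tag{7}$$

On $\Theta$, the $k$th block of $\nabla\Phi$ is $g_k=(\alpha/h)(\partial U/\partial y_k)\,\nu^k/\sqrt N$, and $\|g_k\|\le h$ for small $c_0$. Apply the projection inequality in that block with the feasible point $h\nu^k/\sqrt N$. It gives

$$h(1-y_k)\|g_k\|\le\|\mathcal G_k\|(\|g_k\|+2h)\le3h\|\mathcal G_k\| .$$

Hence $\|\mathcal G_k\|\ge\|g_k\|/12$ whenever $y_k<3/4$, and (7) completes the proof. ∎

### D.2 Realization as a Co-design Problem

Let $s_0$ and $u_t$ be standard Gaussian. Take $F=s$ in (P) and $F=0$ in (G), so that every $x_t$ is standard Gaussian. The policy has a scalar parameter, starts at $\phi_0=0$, and outputs the action $(\phi,u)$. Let $\mathcal Z=\{|\phi|<C_0+4\}$. We use three instances, each with $\Phi=\alpha U$.

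**Instance I (smooth noise).** Let $1/h$ be the largest integer with $h^{r+d/2}>12\epsilon$. Put $N=h^{-d}$ and $\alpha=h^{r+1}/\sqrt N$. Split $[0,1]^d$ into $N$ cubes of side $h$. In the interior of cube $i$, place a smooth bump $p_i$ with $\mathbb Ep_i(x)=1/N$ and $\|D^kp_i\|\le Ch^{-k}$. Define

$$Z(x,\theta)=\alpha\sqrt N\sum_ip_i(x)\sum_ja_j\nu_i^j\psi_i^j,\qquad t=\phi-\alpha U_0(\theta),$$

$$R^\pi=(1-\gamma)\big[-t^2/2+h\,\psi(t/h)\,Z\big],\qquad R^{\rm D}=(1-\gamma)\phi .$$

We check Assumption 1 using Lemma 6. The function $\alpha U_0$ is bounded, and its first derivative is at most $C\sqrt\alpha/h\le C$. Its derivatives of order $2\le k\le r+2$ are at most $C\alpha h^{-k}\le Ch^{d/2-1}\le C$. The $k$th derivatives of $Z$ are at most $Ch^{r+1-k}$, and those of $h\psi(t/h)$ are at most $Ch^{1-k}$. Hence both rewards and all their derivatives up to order $r+2$ are bounded on $\mathbb R^d\times\mathcal Z$.

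The mean $\bar Z=\mathbb EZ$ equals $\alpha\sum_ja_jy_j$, so $|\bar Z|\le2\alpha$. We have $J^\pi=-t^2/2+h\psi(t/h)\bar Z$. Since $\alpha/h$ is small, this function is $1/2$-strongly concave in $\phi$ and stationary at $t=\bar Z$. Therefore $\phi^\star=\Phi=\alpha U$. Assumption 2 holds with $\mu=1/2$, $\varrho=1$ and $\Delta=C_0+2$.

**Instance II (no noise).** Take $\alpha=c_0h^2$, $h=13\epsilon/c_0$ and $N=\lceil1/\epsilon\rceil$. Set $R^\pi=-(1-\gamma)\phi^2/2$ and $R^{\rm D}=(1-\gamma)\alpha U$. By Lemma 6, $R^{\rm D}$ and its first two derivatives are bounded. Both assumptions hold, with $\phi^\star=0$.

**Instance III (rough noise).** Use the formulas of Instance I with $h=1$, $N=\lfloor(13\epsilon)^{-2}\rfloor$ and $\alpha=N^{-1/2}$. Now let the $p_i$ be smooth functions of $u$ with disjoint compact supports, $0\le p_i\le C$ and $\mathbb Ep_i=1/N$. The same verification applies to derivatives in $(s,z)$.

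In all three instances and for small $\epsilon$, we have $\alpha\le c_0h^2$, $\alpha/(12h)>\epsilon$ and $T\le N^C$.

### D.3 Proof of Theorem 2

Draw all signs independently and uniformly. Divide the calls into phases $1,\dots,T-1$ of $n_0$ calls each. Take $n_0=\lfloor N/256\rfloor$ in Instances I and III, and $n_0=1$ in Instance II. Regard the output as the first query of phase $T$.

Consider a modified run. In phase $j$, calls are answered by the instance obtained by setting $q_k\equiv1$ for all $k\ge j$. In that instance, $a_k=0$ for $k>j$. So an answer depends only on $\nu^1,\dots,\nu^{j-1}$ and on $\nu^j$. In Instances I and III, it involves at most one entry of $\nu^j$, namely the one whose bump is supported at the query.

Before any query of phase $j$, at most $N/256$ entries of $\nu^j$ have therefore been inspected, and none of the later blocks. This is also true in Instance II, where each phase has a single call. Condition on the algorithm's randomness, the earlier blocks and the inspected entries. The query is then fixed, and the other signs remain independent and uniform.

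For $k\ge j$, the inspected entries contribute at most $2\sqrt{1/256}=1/8$ to $y_k$. The remainder is a sum of independent signs whose squared coefficients total at most $4/N$. Hoeffding's inequality gives

$$\mathbb P(y_k\ge1/4)\le e^{-N/512}.$$

A union bound over queries and blocks has total probability at most $T^2Ne^{-N/512}$, which is below $1/2$ for small $\epsilon$. So with probability at least $1/2$, every query in every phase $j$ satisfies $y_k<1/4$ for all $k\ge j$.

On this event, the modified and true instances agree near each query, and the two runs coincide. The output has $y_T<1/4$, so Lemma 6 gives $\|\mathcal G(\theta)\|>\epsilon$. By averaging, some fixed choice of signs makes the algorithm fail with probability at least $1/2$.

The number $(T-1)n_0$ of calls allowed is of order

$$\frac N\alpha\asymp\epsilon^{-1-(2d+2)/(d+2r)}\ \text{ in Instance I},\qquad \frac1\alpha\asymp\epsilon^{-2}\ \text{ in Instance II},\qquad \frac N\alpha\asymp\epsilon^{-3}\ \text{ in Instance III}.$$

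The larger of the first two is $\epsilon^{-a}$, and the third gives the claim for rough noise. ∎
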